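# Multilinear Hyperplane Hashing by One Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilinear hashing finds database points close to a query hyperplane by taking the sign of a product of $m$ Gaussian projections. For even $m$, Liu et al. proved that this family is locality sensitive and derived a sublinear query bound. Their analysis quotes the collision formula for one projection, extends it by induction, and converts the result to the point-to-hyperplane angle. This paper gives a direct proof that needs none of these three steps. In suitable coordinates no collision occurs inside a certain cube, and outside the cube a reflection exchanges collisions with non-collisions. The exact collision probability is therefore half the relative volume outside the cube. The sensitivity theorem follows for every even order with the original constants. The query bound follows by the standard argument, with the rounding of its parameters made explicit.

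## 1. Introduction

Locality-sensitive hashing [4] answers proximity queries by examining only the points whose codes agree with that of the query. In margin-based active learning the query is a hyperplane, and the useful points are nearly orthogonal to its normal. Jain et al. [5] designed hash families for this setting, and W. Liu et al. [6] raised the collision probability with a product of two projections.

X. Liu et al. [7] extended that construction to $h^m(\boldsymbol x)=\operatorname{sgn}\prod_{l=1}^m \boldsymbol u_l^{\mathrm T}\boldsymbol x$. Their main theorem (Theorem 1 of [7]) gives its sensitivity parameters for even $m$, and their Theorem 2 turns these into a search guarantee. Both rest on the fact that a point at angle $\alpha$ from the hyperplane collides with it with probability

$$
f(\alpha)=\frac12\left(1-\Big(\frac{2\alpha}{\pi}\Big)^m\right)=\frac12-\frac{2^{m-1}\alpha^m}{\pi^m}. \tag{1}
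$$

In [7] this expression comes out of a recurrence. Here *we read it off from the sample space*: $(2\alpha/\pi)^m$ is the volume ratio of two concentric cubes, and the factor $\frac12$ comes from a reflection. *The proof quotes no collision formula*, even for one projection, and needs only the rotation invariance of the Gaussian distribution. The simplification concerns the sensitivity theorem. The step from sensitivity to search is that of Indyk and Motwani [4], and is included for completeness.

Section 2 fixes the notation. Section 3 reviews the known arguments and proves both theorems, and Section 4 concludes.

## 2. Problem Formulation

Let $\mathcal D$ be a database of $n$ nonzero vectors in $\mathbb R^d$, and let the query $\mathcal P_{\boldsymbol w}$ be the hyperplane through the origin with normal $\boldsymbol w$. Positive scaling changes neither angles nor hash values, so we take database points and normals to be unit vectors. We also assume $d\ge2$, appending a zero coordinate if necessary. Write $\theta_{\boldsymbol w,\boldsymbol x}$ for the angle between $\boldsymbol w$ and $\boldsymbol x$.

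**Definition 1** *The angle distance from $\boldsymbol x$ to $\mathcal P_{\boldsymbol w}$ is*

$$
d(\mathcal P_{\boldsymbol w},\boldsymbol x)=\left|\tfrac\pi2-\theta_{\boldsymbol w,\boldsymbol x}\right|=\arcsin|\boldsymbol w^{\mathrm T}\boldsymbol x|\in[0,\tfrac\pi2].
$$

For a random hash function $h$, a *collision* is the event $h(\mathcal P_{\boldsymbol w})=h(\boldsymbol x)$. The family is *$(r_1,r_2,p_1,p_2)$-sensitive*, where $p_1>p_2$, if the collision probability is at least $p_1$ whenever $d(\mathcal P_{\boldsymbol w},\boldsymbol x)\le r_1$, and at most $p_2$ whenever $d(\mathcal P_{\boldsymbol w},\boldsymbol x)>r_2$.

## 3. Multilinear Hyperplane Hashing

We first recall how (1) is usually derived, and then give the direct argument. No proof in Section 3.2 depends on Section 3.1.

### 3.1. Related Work

**One Projection:** The known derivations start from

$$
\mathbf P[\operatorname{sgn}(\boldsymbol u^{\mathrm T}\boldsymbol w)=\operatorname{sgn}(\boldsymbol u^{\mathrm T}\boldsymbol x)]=1-\theta_{\boldsymbol w,\boldsymbol x}/\pi \tag{2}
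$$

for a standard Gaussian $\boldsymbol u$. This identity goes back to Sheppard, and was used for rounding by Goemans and Williamson [3] and for hashing by Charikar [2]. It is proved by projecting $\boldsymbol u$ onto a plane and measuring the sectors in which the signs differ. We borrow the projection onto a plane from that proof.

**Induction on the Order:** For $m=2$, the proof in [6] applies (2) to each sign pattern that gives a collision. The proof in [7] turns this case analysis into a recurrence in $m$ and verifies its solution by induction. A second lemma passes to the complementary event and to the angle distance.

**Products of Signs:** The shortest alternative we know replaces the induction by the folklore calculation known as the piling-up lemma [8]. One rewrites (2) as a correlation $1-2\theta_{\boldsymbol w,\boldsymbol x}/\pi$, raises it to the power $m$ by independence, and converts back to a probability and to the angle distance. This is brief once (2) is granted, but a complete proof must also establish (2). Our argument treats all $m$ projections at once and computes only one probability, that of a cube. Its last step is a sign-reversing involution, a standard device, which here expresses the familiar fact that one independent fair bit makes a parity fair.

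Table 1 lists the steps of the three routes.

Table 1. Steps in a complete proof of (1).

| | induction [7] | piling-up | reflection (this paper) |
|---|---|---|---|
| planar rotation invariance | used for (2) | used for (2) | used directly |
| one-projection formula (2) | needed | needed | not needed |
| combining the projections | recurrence | product of correlations | one reflection |
| conversions afterwards | complement, then $\theta$ to $\alpha$ | correlation to probability, then $\theta$ to $\alpha$ | none |

### 3.2. Random Multilinear Hashing

**Definition 2** ([7]) *For independent $\boldsymbol u_1,\dots,\boldsymbol u_m\sim\mathcal N(0,I_{d\times d})$, points and hyperplanes are hashed by*

$$
h^m(\boldsymbol x)=\operatorname{sgn}\prod_{l=1}^m\boldsymbol u_l^{\mathrm T}\boldsymbol x,\qquad h^m(\mathcal P_{\boldsymbol w})=-h^m(\boldsymbol w).
$$

Events of probability zero, such as vanishing projections and ties, are ignored throughout.

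**Lemma 1** *If $m\ge2$ is even and $\alpha=d(\mathcal P_{\boldsymbol w},\boldsymbol x)$, then $\mathbf P[h^m(\mathcal P_{\boldsymbol w})=h^m(\boldsymbol x)]=f(\alpha)$.*

**Proof** Since $m$ is even, replacing $\boldsymbol x$ by $-\boldsymbol x$ changes neither $h^m(\boldsymbol x)$ nor $\alpha$. So we may write $\boldsymbol x=\boldsymbol w\sin\alpha+\boldsymbol v\cos\alpha$ with a unit vector $\boldsymbol v\perp\boldsymbol w$. Put

$$
(\boldsymbol u_l^{\mathrm T}\boldsymbol w,\ \boldsymbol u_l^{\mathrm T}\boldsymbol v)=R_l(\cos t_l,\ \sin t_l),\qquad |t_l|<\tfrac\pi2,
$$

where $R_l$ may have either sign. By independence and rotation invariance, $(t_1,\dots,t_m)$ is uniform on $(-\frac\pi2,\frac\pi2)^m$. The number

$$
(\boldsymbol u_l^{\mathrm T}\boldsymbol w)(\boldsymbol u_l^{\mathrm T}\boldsymbol x)=R_l^2\cos t_l\,\sin(\alpha+t_l)
$$

has the sign of $\alpha+t_l$, because $\cos t_l>0$ and $|\alpha+t_l|<\pi$. Hence a collision occurs exactly when $\prod_l(\alpha+t_l)<0$.

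Inside the cube $\max_l|t_l|<\alpha$, this product is positive. Outside the cube, negate the coordinate of largest absolute value. This volume-preserving involution reverses the sign of exactly one factor, so collisions fill half of the outside. The cube has probability $(2\alpha/\pi)^m$, which gives (1). □

The involution preserves volume because, for each $j$, it is an ordinary reflection of the region where $|t_j|$ is largest and exceeds $\alpha$. The proof covers $\alpha=0$, where the cube is empty, and $\alpha=\frac\pi2$, where it is the whole sample space. It also shows why collisions become more likely as the order grows when $0<\alpha<\frac\pi2$: each further projection is another chance to leave the cube.

**Theorem 1** (Theorem 1 of [7]) *For every even $m\ge2$ and all $r,\epsilon>0$, the family $h^m$ is $(r,r(1+\epsilon),p_1,p_2)$-sensitive for the angle distance, where*

$$
p_1=\frac12-\frac{2^{m-1}r^m}{\pi^m},\qquad p_2=\frac12-\frac{2^{m-1}(r(1+\epsilon))^m}{\pi^m}.
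$$

**Proof** We have $p_1=f(r)$ and $p_2=f(r(1+\epsilon))$, and $f$ is strictly decreasing on $[0,\infty)$. Now apply Lemma 1. □

We turn to search. Call a point *far* if its distance to the query exceeds $r(1+\epsilon)$. If $r(1+\epsilon)\ge\frac\pi2$, no point is far and any database point is a valid answer. The case $n=1$ is also trivial. In the remaining cases $0<p_2<p_1<\frac12$, and we set

$$
\rho=\frac{\ln p_1}{\ln p_2}\in(0,1),\qquad k=\lceil\log_{1/p_2}n\rceil,\qquad L=\lceil p_1^{-k}\rceil .
$$

The statement in [7] treats $\log_{1/p_2}n$ and $n^\rho$ as integers. When they are, $k$ and $L$ equal them exactly, since $p_1^{-\log_{1/p_2}n}=n^\rho$. In general $L<n^\rho/p_1+1$.

**Theorem 2** (Theorem 2 of [7], with explicit rounding) *Let $m\ge2$ be even, $n\ge2$, $c\ge2$, and $r,\epsilon>0$ with $r(1+\epsilon)<\frac\pi2$. Fix a query $\mathcal P_{\boldsymbol w}$ such that $d(\mathcal P_{\boldsymbol w},\boldsymbol x^*)\le r$ for some $\boldsymbol x^*\in\mathcal D$. A search in $L$ random tables with $k$ multilinear bits each*

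1. *returns a point $\hat{\boldsymbol x}\in\mathcal D$ with $d(\mathcal P_{\boldsymbol w},\hat{\boldsymbol x})\le r(1+\epsilon)$, with probability at least $1-\frac1c-\frac1e$;*
2. *generates $kL$ bits and computes at most $cL$ distances, so that its time is $O(n^\rho\log n)$ for fixed $d,m,r,\epsilon,c$.*

**Proof** Draw $kL$ independent copies of $h^m$, assign $k$ to each table, and store every point in every table under its $k$-bit code. The search reads the entries of the query's $L$ buckets one at a time, repetitions included. It tests at most $\lfloor cL\rfloor$ of them and returns the first that is not far. If all tested entries are far, it returns the next entry untested, or reports failure if there is none. This gives part 2.

Let $F$ be the total number of far entries in these buckets. The search succeeds if the buckets contain $\boldsymbol x^*$ and $F\le cL$, since the first entry that is not far then has position at most $\lfloor cL\rfloor+1$. By Theorem 1,

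$$
\mathbf P[\boldsymbol x^*\text{ is in none of the buckets}]\le(1-p_1^k)^L\le\tfrac1e,\qquad \mathbf E F\le Lnp_2^k\le L .
$$

Markov's inequality gives $\mathbf P[F>cL]\le\frac1c$, and a union bound proves part 1. □

The rounding used here is the customary one, and Ahle [1] studies how to reduce its cost. Rounding $\log_{1/p_2}n$ and $n^\rho$ up separately would not suffice for this search. For $n=1000$, $p_1=0.49$ and $p_2=0.01$, it would give three tables of two bits. If $\boldsymbol x^*$ is the only point that is not far, it is then retrieved with probability at most $1-(3/4)^3=37/64$, which is less than $1-\frac1{20}-\frac1e$.

## 4. Conclusions

For even order, the collision probability of random multilinear hashing is half the probability that a uniform point lies outside a cube. One change of coordinates and one reflection establish this, without induction or the one-projection formula. The sensitivity theorem of [7] follows with unchanged constants, and standard amplification gives its search guarantee.
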